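\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Horizon-Free Learning by Joint Representation Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stationary Markov decision process with known linear features, the number of episodes needed to learn grows only polylogarithmically with the horizon $H$. If the features must be selected from a class $\Omega$, it grows linearly. We show that joint training on related tasks closes this exponential gap, and we determine how many tasks this takes. Consider $P$ \textsf{MatrixRL} tasks with $A$ actions and an unknown common representation in $\Omega$. The minimax number of episodes per task needed to find $\eps H$-optimal policies for most tasks is
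\[
\frac1{\eps^2}\left(1+HA\sqrt{\frac{\log|\Omega|}{P}}+HA\,\frac{\log|\Omega|}{P}\right),
\]
up to factors polynomial in the dimensions of the representation and in $\log(HA/\eps)$. Thus about $(HA)^2\log|\Omega|$ tasks are necessary and sufficient for horizon-free learning. Our algorithm, \textsf{Probe-MatrixRL}, is reward-free and needs no task diversity, reachability or feature regularity. The result is statistical: the algorithm is not computationally efficient.
\end{abstract}

\section{Introduction}

A long planning horizon seems to make reinforcement learning (RL) difficult, since small errors accumulate over many steps. For stationary environments with a known representation, theory has largely overturned this intuition. Once accuracy is measured relative to the range of the return, the number of episodes needed is at most polylogarithmic in the horizon $H$ \cite{wang20,zhougu,zhang24}. Such guarantees are called \emph{horizon-free}.

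In practice the representation has to be learned, and then the horizon returns. Huang and Cheng \cite{huang} showed that a stationary low-rank Markov decision process (MDP) with unknown features requires a number of episodes linear in $H$ under the same normalization.

A common response to the cost of learning a representation is to share one between tasks. Pacchiano, Nachum, Tripuraneni and Bartlett \cite{pntb} analyzed this for $P$ stationary tasks whose $d$-dimensional features share an unknown $r$-dimensional projection. With $N$ episodes per task they obtained total regret $\widetilde O((Hd\sqrt{rP}+HP\sqrt{rd})\sqrt{NH})$. Sharing improves the dimension dependence of this bound, and a separate argument saves a factor $\sqrt H$. Still, however large $P$ is, the bound is trivial until each task has been played at least $H$ times. Can the cost of the horizon itself be shared?

We show that it can, for an arbitrary finite class $\Omega$ of representations, and we find the rate. The number of episodes per task falls like $1/P$ until $P\approx\log|\Omega|$, and like $1/\sqrt P$ until $P\approx(HA)^2\log|\Omega|$. From then on it is polylogarithmic in $H$ and $A$ and independent of $|\Omega|$ (Section~\ref{sec:shared}). In this last regime a single task may have exponentially too few episodes to detect the representation. A matching lower bound shows that all three regimes are unavoidable (Section~\ref{sec:lower}).

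\section{Related Work}

Jiang and Agarwal \cite{jiang} asked whether long horizons make RL statistically harder. Horizon-free bounds followed for tabular MDPs \cite{wang20}, linear mixture MDPs \cite{zhougu}, linear MDPs \cite{zhang24} and model classes of bounded eluder dimension \cite{wang24}. Applied to a class of representations, they pay for its linear or eluder dimension, which can be as large as $|\Omega|$. The closest work to ours is that of Huang and Cheng \cite{huang}. For one stationary task of rank $r$ in a finite model class $\Theta$, they prove that $\widetilde\Theta(rHA\log|\Theta|/\eps^2)$ episodes are necessary and sufficient for $\eps H$-optimality. This corresponds to $P=1$ in our rate. Our lower bound uses their device of an action that redraws the state while all other actions lead to absorbing states.

Our tasks follow the \textsf{MatrixRL} model of Yang and Wang \cite{yangwang}, with the shared factorization of \cite{pntb}. Other analyses of multitask RL treat shared linear subspaces \cite{hu} and general representation classes \cite{agarwal22,cheng22,lu22}. Their models differ from ours, for instance in allowing stage-dependent dynamics, and their per-task bounds remain polynomial in $H$ as $P$ grows. For linear bandits with ellipsoidal action sets, many tasks are known to recover the rate of a known representation \cite{duong,yang22}. We know of no earlier result in which sharing removes a polynomial dependence on the horizon.

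Several of our tools have precedents. Multiplying two independent estimates within each task is familiar from meta-learning \cite{kong}. Choosing features by a min--max contest appears in \cite{modi}, and policy covers in a learned model in \cite{flambe}. We also use barycentric spanners \cite{ak}, eluder arguments \cite{russo}, Hellinger chain rules \cite{foster,jacod} and robust density estimation \cite{baraud,birge,yatracos}. The main new ingredient is a way to compare two representations on a task without having explored that task using either of them.

\section{Preliminaries}\label{sec:prelim}

An MDP has a finite state space $\cS$, $A$ actions, horizon $H$, a known initial state $s_1$, and a transition kernel $M$ that is the same at every stage. No bound will depend on $|\cS|$. An episode reveals $s_1,a_1,\dots,a_H,s_{H+1}$. We write $x=(s,a)$, $x_h=(s_h,a_h)$ and $Mg(x)=\sum_yM(y|x)g(x,y)$. Signed kernels carry the norm $\|E\|=\max_x\sum_y|E(y|x)|$.

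Policies may be randomized and history-dependent, so a mixture of policies is a policy. Let $\PP^\pi_M$ be the law of an episode, and put
\[
\dist(M,Q)=\max_\pi \mathrm{TV}(\PP^\pi_M,\PP^\pi_Q).
\]
If $\dist(M,Q)\le\eps$, then for any reward with returns in $[0,H]$, an optimal policy of $Q$ is $2\eps H$-optimal in $M$.

A \emph{representation} is a pair $\omega=(\phi,\psi)$ with $\phi(s,a)\in\mathbb R^r$ and $\psi(s)\in\mathbb R^{d'}$. Let $\cM_\omega$, assumed nonempty, be the set of all kernels of the form
\[
M(y|s,a)=\phi(s,a)^\top\mathbf A\,\psi(y),\qquad \mathbf A\in\mathbb R^{r\times d'}.
\]
It is a compact convex subset of a linear space of dimension at most $k=rd'$.

For distributions $p,q$ let $\hh^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$. Then $\hh$ is a metric and $\hh^2\le\mathrm{TV}\le\sqrt2\,\hh$. The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ and Cauchy--Schwarz give, respectively,
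\begin{equation}\label{eq:hel}
\E_pg\le2\E_qg+4\hh^2\quad(0\le g\le1),\qquad
|\E_pg-\E_qg|\le2\hh\sqrt{\E_pg^2+\E_qg^2}\quad(\text{any }g).
\end{equation}
For kernels $M,Q$, a compact set $\cC$ of kernels, an episode law $\mu$ and a function $f\ge0$, define
\[
D_{M,Q}(x)=\hh^2\big(M(\cdot|x),Q(\cdot|x)\big),\quad
D_{\cC,Q}(x)=\max_{M\in\cC}D_{M,Q}(x),\quad
[f]_\mu=\E_\mu\min\Big\{1,\sum_{h=1}^Hf(x_h)\Big\}.
\]
The last quantity is monotone and subadditive in $f$, linear in $\mu$, and satisfies $[cf]_\mu\le c[f]_\mu$ for $c\ge1$. It measures the distance between episode laws with no loss in $H$.

\begin{lemma}[Chain rule]\label{lem:chain}
If $\mu=\PP^\pi_Q$, then $\frac1{10}[D_{M,Q}]_\mu\le\hh^2(\PP^\pi_M,\mu)\le12[D_{M,Q}]_\mu$.
\end{lemma}

\begin{lemma}[Spanning]\label{lem:span}
(a) Suppose that kernels $M,Q,M_1,\dots,M_m$ satisfy $M-Q=\sum_ic_i(M_i-Q)+E$ with $|c_i|\le1$. Then $D_{M,Q}\le8(m+1)^2(\sum_iD_{M_i,Q}+\|E\|)$.

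(b) Every nonempty compact $\cC\subseteq\cM_\omega$ contains $M_1,\dots,M_k$ such that $D_{\cC,Q}\le32k^2\sum_iD_{M_i,Q}$ for every kernel $Q$.
\end{lemma}

Fix an accuracy $\eps\in(0,1)$ and a failure level $\beta\in(0,1)$. For a large absolute constant $C_0$, let $J$ be the smallest positive integer for which
\begin{equation}\label{eq:J}
2^J>(1+4J/\tau)^{k+1},\qquad\text{where}\quad
\lambda=\frac{\beta}{C_0J},\quad \delta=\lambda^{36}\eps^2,\quad \tau=\frac{\lambda\delta}{HA}.
\end{equation}
Then $k<J=O(k\log(2kHA/(\eps\beta)))$. The letter $C$ denotes absolute constants that do not depend on $C_0$, and we take $C_0$ large enough that $CJ\lambda\le1$ for each of them.

The next lemma plays the role that the determinant lemma plays in \cite{pntb}.

\begin{lemma}[Dependence]\label{lem:dep}
Let $v_1,\dots,v_J$ have norm at most $2$ in a normed space of dimension at most $k+1$. Then for some $j$ we have $v_j=\sum_{i>j}c_iv_i+E$, with $c_i\in\{-1,0,1\}$ and $\|E\|\le\tau$.
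\end{lemma}

\begin{proof}
The $2^J$ subset sums lie in a ball of radius $2J$. A $\tau$-separated subset of this ball has at most $(1+4J/\tau)^{k+1}$ points, so two distinct subsets have sums within $\tau$ of each other. Let $j$ be the first index in their symmetric difference.
\end{proof}

\begin{corollary}\label{cor:eluder}
Let $Q\in\cM_\omega$, let $\mu_j=\PP_Q^{\pi_j}$ for $j\le J$, and let $\varrho\ge\delta$.

(a) If $M_1,\dots,M_J\in\cM_\omega$ satisfy $[D_{M_i,Q}]_{\mu_j}\le\varrho$ whenever $j<i$, then $[D_{M_j,Q}]_{\mu_j}\le8J^3\varrho$ for some $j$.

(b) If $e_1,\dots,e_J:\cS\to[0,1]$ satisfy $[e_i]_{\mu_j}\le\varrho$ whenever $j<i$, then $[e_j]_{\mu_j}\le9J\varrho$ for some $j$.
\end{corollary}

Finally, we need an estimator of episode laws that tolerates a wrong representation.

\begin{lemma}[Fitting]\label{lem:fit}
There is an absolute constant $C_1\ge1$ with the following property. Let $\cM=\cM_\omega\cup\cM_{\omega'}$, let $\pi$ be a policy, and let $\ell\ge J$. From $n\ge C_1\ell/\delta$ independent episodes with any law $\mu$, one can compute a law $\hat\mu$ such that, with probability at least $1-e^{-\ell}$,
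\[
\hh^2(\hat\mu,\mu)\le C_1\min_{M\in\cM}\hh^2(\PP_M^\pi,\mu)+\delta .
\]
\end{lemma}

The remaining proofs for this section are in Appendix~\ref{app:prelim}.

\section{Shared Structure Model}\label{sec:shared}

The learner knows a finite class $\Omega$ of representations with $|\Omega|\ge2$. It faces $P$ tasks whose kernels $M_\star^{(1)},\dots,M_\star^{(P)}$ are arbitrary members of $\cM_{\omega_\star}$, for one unknown $\omega_\star\in\Omega$.\footnote{The proofs are unchanged if each $\omega$ specifies different maps $\phi^{(p)},\psi^{(p)}$ for different tasks.} When $\Omega$ consists of finitely many projections of one feature map, this is the factorization $\mathbf B_\star\mathbf A_\star^{(p)}$ of \cite{pntb}. We also allow unrelated nonlinear maps. As in that paper, the tasks run concurrently: $N$ times, the learner chooses one policy per task and observes one episode of each. Put
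\[
\mathcal R=1+HA\sqrt{\frac{\log|\Omega|}{P}}+HA\,\frac{\log|\Omega|}{P}.
\]

\begin{theorem}[Informal]
Up to factors polynomial in $rd'$ and $\log(HA/\eps)$, solving most of the tasks to accuracy $\eps H$ takes $\mathcal R/\eps^2$ episodes per task.
\end{theorem}

A wrong representation may err only on actions that the learner has never tried. Trying one can ruin the rest of an episode, so we try a single random action at a single random stage. This dilutes the evidence by a factor $HA$, which can put it far below the error of fitting the task's own matrix $\mathbf A^{(p)}$. We therefore need a statistic whose noise averages out over tasks and whose variance is small even though the tasks are only partly explored. We use the parameters
\begin{gather*}
\theta=\lambda^4,\qquad K=\lambda^{-11},\qquad \eta_1=\lambda^{20}\eps^2,\qquad \eta_2=\lambda^4\eps^2,\qquad \delta'=\lambda^{17}\eps^2,\\
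\zeta=\frac1{(HA)^2}+\frac{\log(2|\Omega|/\lambda)}{\lambda^2P},\qquad T=\max\{1,1/\zeta\},\qquad \ell=J+2\zeta T,\qquad
n=\Big\lceil\frac{HA\,\zeta\sqrt T}{\lambda\delta}\Big\rceil .
\end{gather*}
Since $\sqrt T\le HA$ and $\ell\le3J\zeta T$, we have $n\ge C_1\ell/\delta$. We drop the index $p$ when discussing one task.

\paragraph{Tests and probes.}
A \emph{site} of an episode is a pair $z=(h,a)$ of a stage and any action, and $x_z=(s_h,a)$. A \emph{test} consists of a score $\gamma(x,y)\in[-1,1]$, a scale $m>0$, and a rule that selects a set $\cZ$ of sites. The rule must decide on $(h,a)$ from $s_1,\dots,s_h$ alone. For an episode law $\mu$ let
\[
L^\mu(M)=\frac1m\E_\mu\sum_{z\in\cZ}M\gamma(x_z),\qquad
V^\mu(M)=\frac1m\E_\mu\sum_{z\in\cZ}M\gamma^2(x_z).
\]
A list of tests defines the vector
\[
\xi(M)=\frac2\theta\big(L_i^\mu(M),\,K^{-1/2}V_i^\mu(M)\big)_i ,
\]
which is linear in $M$ for fixed $\mu$.

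A \emph{probe} of a policy $\pi$ is an episode that draws $z=(h,a)$ uniformly, follows $\pi$ up to $s_h$, plays $a$, and records the next state $y$. If $\mu=\PP^\pi_{M_\star}$, then
\begin{equation}\label{eq:probe}
\Big(\frac{2HA}{\theta m_i}\,\mathbf 1\{z\in\cZ_i\}\,\big(\gamma_i(x_z,y),\,K^{-1/2}\gamma_i(x_z,y)^2\big)\Big)_i
\end{equation}
is an unbiased estimate of $\xi(M_\star)$. Probes do not depend on the tests, so the same probes serve all representations.

The next lemma designs tests for the claim ``the kernel is within $u(x)$ of $Q$ at every $x$'' against alternatives in $\cM_\omega$.

\begin{lemma}[Test design]\label{lem:design}
There is a deterministic procedure $\mathsf{Design}(\hat\mu,Q,u,\omega,\eta)$, for an episode law $\hat\mu$, a kernel $Q$, a function $u\ge0$ and $\eta\in\{\eta_1,\eta_2\}$, with the following properties. It produces fewer than $J$ tests, each of scale at least $\eta$. It also either \emph{rejects}, or returns a compact set $\cC\subseteq\cM_\omega$ and a kernel $M^\circ\in\cC$. For every $\mu$ with $\hh^2(\mu,\hat\mu)\le\delta$:
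\begin{enumerate}
\item[(a)] Every kernel $M$ with $D_{M,Q}\le u$ satisfies $\|\xi(M)\|_2\le\lambda$.
\item[(b)] If $M\in\cM_\omega$ and $\|\xi(M)\|_2\le1$, then there is no rejection and $M\in\cC$.
\item[(c)] Without rejection, $D_{\cC,Q}(s,a)\le Ku(s,a)+e(s)$ for some $e:\cS\to[0,1]$ with $[e]_\mu\le3\eta$.
\item[(d)] Without rejection, $M^\circ+(M-M^\circ)/(1+\|\xi(M)\|_2)\in\cC$ for every $M\in\cM_\omega$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:design}.

\paragraph{Selecting a representation.}
Suppose a task has a behavior policy $\pi$, and let
\[
\mu=\PP^\pi_{M_\star},\qquad \cK_\star=\{M\in\cM_{\omega_\star}:\hh^2(\PP^\pi_M,\mu)\le4\delta\}.
\]
The set $\cK_\star$ is the uncertainty that would remain if $\omega_\star$ were known. We cannot hope to identify $\omega_\star$, so we aim for the following property.

\begin{definition}
A representation $\omega$ is \emph{adequate} for the task if there are a compact $\cC\subseteq\cM_\omega$, a kernel $M^\circ\in\cC$, and $e_1,e_2:\cS\to[0,1]$ with $[e_l]_\mu\le3\eta_l$ for $l=1,2$, such that pointwise
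\begin{align}
D_{\cC,M_\star}&\le10K\,D_{\cK_\star,M_\star}+2e_1,\label{eq:ad1}\\
D_{M_\star,M^\circ}&\le K\,D_{\cC,M^\circ}+e_2.\label{eq:ad2}
\end{align}
\end{definition}

Up to the errors $e_l$, the first inequality says that $\cC$ is correct wherever $\omega_\star$ would be confident. The second says that $\cC$ is correct wherever its members agree with each other. Exploring with $\omega$ will therefore either produce data that are new even to $\omega_\star$, or determine $M_\star$.

Each task runs $n$ episodes of $\pi$ and two groups of $n$ probes. From these data it computes a score $Y(\omega,\omega')$ for every \emph{defender} $\omega$ and \emph{challenger} $\omega'$.
\begin{enumerate}
\item Fit $\hat\mu$ to the $n$ episodes using $\cM_\omega\cup\cM_{\omega'}$. Let $\cK=\{M\in\cM_{\omega'}:\hh^2(\PP_M^\pi,\hat\mu)\le\delta\}$. If $\cK$ is empty, return $Y=0$. Otherwise pick $Q\in\cK$ by a fixed rule.
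\item Run $\mathsf{Design}(\hat\mu,Q,D_{\cK,Q},\omega,\eta_1)$, and call its vector $\xi_1$. These tests check the challenger's predictions.
\item If it returns $(\cC,M^\circ)$, run $\mathsf{Design}(\hat\mu,M^\circ,D_{\cC,M^\circ},\omega',\eta_2)$, and call its vector $\xi_2$. These tests check what the defender would predict if it accepted the challenger's predictions.
\item Average \eqref{eq:probe} within each group of probes to get two independent estimates of $\xi_l(M_\star)$. Let $X_l$ be their inner product. If step 2 rejected, put $X_2=1$. Return $X_2-2X_1$ clipped to $[-T,T]$.
\end{enumerate}
The term $-2X_1$ protects a true defender from a challenger that has misled it. To make this precise, let $a$ and $b$ be the means of $X_1$ and $X_2$ given $\hat\mu$. Thus $a=\|\xi_1(M_\star)\|_2^2$, and $b=\|\xi_2(M_\star)\|_2^2$ unless step 2 rejected, in which case $b=1$.

\begin{lemma}\label{lem:duel}
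Suppose $\hh^2(\hat\mu,\mu)\le\delta$.

(a) If $\omega=\omega_\star$ and $\cK\neq\emptyset$, then $b\le a+8\lambda^2$.

(b) If $\omega'=\omega_\star$, then $\cK\ne\emptyset$ and $a\le\lambda^2$. Moreover $b\ge1$ unless $\omega$ is adequate.
\end{lemma}

\begin{proof}
(a) If step 2 rejects, Lemma~\ref{lem:design}(b) gives $a>1=b$. Otherwise put $t=1+\sqrt a$. By Lemma~\ref{lem:design}(d), $M'=M^\circ+(M_\star-M^\circ)/t$ lies in $\cC$. By Lemma~\ref{lem:design}(a), both $\xi_2(M')$ and $\xi_2(M^\circ)$ have norm at most $\lambda$. Since $M_\star=tM'-(t-1)M^\circ$, linearity gives $b\le4t^2\lambda^2\le8\lambda^2(1+a)\le8\lambda^2+a$.

(b) Here $M_\star\in\cK\subseteq\cK_\star$, so $a\le\lambda^2$ by Lemma~\ref{lem:design}(a). Suppose $b<1$. Then step 2 did not reject, and Lemma~\ref{lem:design}(b,c) applied to step 3 gives \eqref{eq:ad2}. Part (c) applied to step 2 gives $D_{\cC,Q}\le KD_{\cK,Q}+e_1$. Together with $D_{\cK,Q}\le4D_{\cK_\star,M_\star}$ and $D_{\cC,M_\star}\le2D_{\cC,Q}+2D_{Q,M_\star}$, this gives \eqref{eq:ad1}.
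\end{proof}

The only joint step of the algorithm is to select
\begin{equation}\label{eq:select}
\hat\omega\in\operatorname*{arg\,min}_{\omega\in\Omega}\ \max_{\omega'\in\Omega}\ \frac1P\sum_{p=1}^PY^{(p)}(\omega,\omega').
\end{equation}

\begin{lemma}[Selection]\label{lem:select}
For any behavior policies, the expected fraction of tasks for which $\hat\omega$ is not adequate is at most $2\lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:select}. We can now state the algorithm.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} \textsf{Probe-MatrixRL}
\smallskip\hrule\smallskip
\noindent Give each task an arbitrary policy $\bar\pi_0$. For rounds $j=1,\dots,3J$, do the following in every task.
\begin{enumerate}
\item \emph{Collect.} Let $\pi_j$ be the uniform mixture of $\bar\pi_0,\dots,\bar\pi_{j-1}$. Run $n$ episodes and $2n$ probes of $\pi_j$.
\item \emph{Select.} Jointly with the other tasks, compute $\hat\omega_j$ by \eqref{eq:select}.
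\item \emph{Explore.} Put $\cV_1=\cM_{\hat\omega_j}$. For $i=1,\dots,J$, choose a policy $\varpi_i$ that maximizes the Hellinger diameter of $\{\PP^{\varpi_i}_M:M\in\cV_i\}$. Run it $n$ times, fit $\hat\mu_i$ using $\cM_{\hat\omega_j}$, and set
\[
\cV_{i+1}=\{M\in\cV_i:\hh^2(\PP_M^{\varpi_i},\hat\mu_i)\le6C_1\delta'\}.
\]
If this set is empty, keep $\cV_i$ instead. Finally pick $\widetilde M_j\in\cV_{J+1}$.
\item \emph{Cover.} Start with an empty list, and evaluate policies in $\widetilde M_j$. While some $e:\cS\to[0,1]$ has $[e]\le\lambda\eps^2$ under all listed policies and $[e]>9J\lambda\eps^2$ under another policy, add that policy. By Corollary~\ref{cor:eluder}(b), fewer than $J$ are added.
\item Let $\bar\pi_j$ be the uniform mixture of the at most $2J$ policies from steps 3 and 4.
\end{enumerate}
\noindent\emph{Output.} In each task, for every pair among $\widetilde M_1,\dots,\widetilde M_{3J}$, take a policy and an event that attain their distance. Estimate the probability of the event from $n$ episodes. Return the candidate whose largest deviation from these estimates is smallest.
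\smallskip\hrule\medskip

\paragraph{Limitations.}
The algorithm enumerates $\Omega$ and solves intractable planning problems. The exponent in the theorem below is large, and we have not tried to reduce it. The bound is polynomial in $d'$, so it does not cover unrestricted task-specific next-state distributions. It also concerns most tasks rather than all of them, which Section~\ref{sec:lower} shows to be unavoidable.

\begin{theorem}\label{thm:upper}
For every $P\ge1$, \textsf{Probe-MatrixRL} uses at most
\[
N=O\!\left(\Big(\frac{rd'}{\beta}\log\frac{2rd'HA}{\eps\beta}\Big)^{42}\right)\cdot\frac{\mathcal R}{\eps^2}
\]
episodes in each task. It returns kernels $\widehat M^{(p)}$ such that the expected fraction of tasks with $\dist(\widehat M^{(p)},M_\star^{(p)})>\eps$ is at most $\beta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The tasks communicate only $3J$ times, and rewards may be revealed after learning ends.

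\begin{corollary}
If $P\ge(HA)^2\log|\Omega|$, then $\mathrm{poly}(rd',\log(2HA/\eps),1/\beta)/\eps^2$ episodes per task suffice. With known rewards in $[0,1]$ per step, the expected total regret over $N$ episodes per task can then be made at most $4\eps HNP$ for every $N\ge\mathrm{poly}(rd',\log(2HA),1/\eps)$.
\end{corollary}

\begin{proof}
Here $\mathcal R\le3$. For the second claim, run the algorithm with $\beta=\eps$, using $N_0$ episodes per task, and then plan in the returned kernels. The expected regret is at most $HP(N_0+3\eps N)$. Take $N\ge N_0/\eps$.
\end{proof}

\section{Optimality of \textsf{Probe-MatrixRL}}\label{sec:lower}

One might hope that the single-task cost $HA\log|\Omega|$ could simply be divided by $P$. The next theorem rules this out. All three terms of $\mathcal R$ are necessary, even for one known reward.

\begin{theorem}\label{thm:lower}
Let $H\ge500$, $A\ge2$, $P\ge1$ and $\eps\le1/100$. For every size $|\Omega|\ge(HA)^8$ there are a class $\Omega$ with $r=4$ and $d'=3$, and a known reward in $[0,1]$, with the following property. Suppose that, on every instance, a learner returns $\eps H$-optimal policies for an expected fraction $3/4$ of the tasks. Then it uses $N\ge c\,\mathcal R/\eps^2$ episodes per task, where $c>0$ is an absolute constant.
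\end{theorem}

\paragraph{Construction.}
Put $q=1/(H(A-1))$ and $\Delta=50\eps\le1/2$. A \emph{context} is an array $s\in\{-1,0,1\}^{[A-1]\times\Omega}$. Let $\nu$ be the law under which the entries are independent and equal each of $\pm1$ with probability $q$. The states are the contexts and two absorbing states $\oplus,\ominus$. The rewards are $1/2$ at contexts, $1$ at $\oplus$ and $0$ at $\ominus$. The initial state is the zero context.

At a context $s$, action $0$ \emph{waits}: it draws a new context from $\nu$. An action $a\ge1$ \emph{commits}: in task $p$ it leads to $\oplus$ with probability
\[
\tfrac12\big(1+\Delta\sigma_p\,s_{a,\omega_\star}\big),\qquad\sigma_p\in\{-1,1\},
\]
and to $\ominus$ otherwise.

To put this in our model, take $\psi=(\nu,\mathbf 1_\oplus,\mathbf 1_\ominus)$. Let $\phi_\omega$ be $(1,0,0,0)$ for waiting, $(0,\frac12,\frac12,s_{a,\omega})$ for committing, $(0,1,0,0)$ at $\oplus$ and $(0,0,1,0)$ at $\ominus$. The first three rows of $\mathbf A^{(p)}$ form the identity, and the last is $\frac12\Delta\sigma_p(0,1,-1)$. Each $\phi_\omega$ selects four coordinates of one known feature map, so the instance also lies in the model of \cite{pntb}.

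A learner that does not know $\omega_\star$ commits at an informative entry in only about a fraction $q$ of its episodes. Because $\sigma_p$ is unknown, one such outcome says nothing about $\omega_\star$, and two are needed in the same task. This is where $(HA)^2$ comes from. The proof, which allows fully adaptive learners, is in Appendix~\ref{app:lower}.

If we set $\sigma_p=0$ in all tasks but one, the other tasks carry no information, and the remaining task faces the bound for $P=1$. So no number of tasks gives a horizon-free guarantee for every task.

\section{Conclusion}

In stationary \textsf{MatrixRL}, the polynomial cost of the horizon comes entirely from not knowing the representation, and related tasks can share that cost. We determined the number of episodes per task as a function of $H$, $A$, $P$, $|\Omega|$ and $\eps$, up to polylogarithmic factors at fixed $r$ and $d'$. The optimal dependence on $r$ and $d'$ remains open. So do a version with $\sqrt N$ regret and an implementation that accesses $\Omega$ only through a regression oracle.

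\appendix

\section{Proofs from Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:chain}}

Work under $\mu$, and write $\rho=[D_{M,Q}]_\mu$ and $\hh^2=\hh^2(\PP_M^\pi,\mu)$. Let
\[
D_h=D_{M,Q}(x_h),\qquad S_h=\sum_{i\le h}D_i,\qquad U_h=\prod_{i\le h}\sqrt{\frac{M(s_{i+1}|x_i)}{Q(s_{i+1}|x_i)}} .
\]
Given the history up to $x_h$, the mean of $U_h$ is $U_{h-1}(1-D_h)$. Also $\hh^2=1-\E U_H$. Since $U_h^2$ is a supermartingale, $\E(U_t-1)^2\le2(1-\E U_t)$ at every stopping time $t$.

The process $U_he^{S_h}$ is a supermartingale, so $\E[U_HS_H]\le\hh^2$. Taking expectations in $\min\{1,S_H\}\le2U_HS_H+4(U_H-1)^2$ gives $\rho\le10\hh^2$.

Conversely, let $t$ be the number of stages $h$ with $S_h\le1$ and $U_0,\dots,U_{h-1}\le2$. The event $\{h\le t\}$ is determined before the $h$th transition. Therefore
\[
1-\E U_t=\E\sum_{h\le t}U_{h-1}D_h\le2\rho .
\]
If $t<H$, then $S_H>1$ or $U_t>2$. Hence $U_t-U_H\le2\cdot\mathbf 1\{S_H>1\}+2(U_t-1)^2$, and the right side has mean at most $10\rho$. Adding the two bounds gives $\hh^2\le12\rho$. \qed

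\subsection{Proof of Lemma~\ref{lem:span}}

(a) For a number $q\ge0$ let $\varphi(z)=z^2/(q+|z|)$, with $0/0=0$. For $p\ge0$, the quantity $(\sqrt p+\sqrt q)^2$ lies between $\frac12(q+|p-q|)$ and $4(q+|p-q|)$. Thus
\[
\tfrac14\varphi(p-q)\le(\sqrt p-\sqrt q)^2\le2\varphi(p-q).
\]
The function $\varphi$ increases with $|z|$, and satisfies $\varphi(z)\le|z|$ and $\varphi(cz)\le c^2\varphi(z)$ for $c\ge1$. Hence $\varphi(z_0+\dots+z_m)\le(m+1)^2\sum_i\varphi(z_i)$. Apply this with $q=Q(y|x)$ and sum over $y$.

(b) Choose a basis of $\operatorname{span}\cC$ from $\cC$ with the largest absolute determinant. By Cramer's rule, each $M\in\cC$ equals $\sum_ic_iM_i$ with $|c_i|\le1$. All these kernels have total mass one, so $\sum_ic_i=1$, and (a) applies with $E=0$. Repeat an element if the basis has fewer than $k$ members. \qed

\subsection{Proof of Corollary~\ref{cor:eluder}}

(a) Apply Lemma~\ref{lem:dep} to $v_i=M_i-Q$. For the resulting $j$, Lemma~\ref{lem:span}(a) gives $[D_{M_j,Q}]_{\mu_j}\le8J^2((J-1)\varrho+H\tau)\le8J^3\varrho$.

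(b) Associate with $e$ the vector $v(e)=(e(s_1),Qe)$. The function $Qe$ is linear in $\phi$, so these vectors lie in a space of dimension at most $r+1\le k+1$. They have supremum norm at most $1$. For $v=(v_0,g)$ and $\mu=\PP^\pi_Q$ put
\[
G_\mu(v)=\E_\mu\min\Big\{1,|v_0|+\sum_{h<H}|g(x_h)|\Big\}.
\]
This function is even and subadditive in $v$.

We claim that $[e]_\mu$ and $G_\mu(v(e))$ are within a factor $3$ of each other. The terms of the second sum are the conditional means of the terms of the first, and all terms lie in $[0,1]$. Call either sum $S$ and the other $S'$, and stop both when the partial sums of $S$ first reach $1$. The stopped sums have equal means, and the stopped $S$ is at most $2\min\{1,S\}$. Thus
\[
\E\min\{1,S'\}\le2\E\min\{1,S\}+\Pr(S\ge1)\le3\E\min\{1,S\}.
\]
Now apply Lemma~\ref{lem:dep} to the vectors $v(e_i)$. For the resulting $j$ we get $[e_j]_{\mu_j}\le3(3(J-1)\varrho+H\tau)\le9J\varrho$. \qed

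\subsection{Proof of Lemma~\ref{lem:fit}}

The set $\cM$ contains a $\tau$-net of size at most $2(1+2/\tau)^k\le2^{J+1}$. Replacing a kernel by its nearest net point moves the episode law by at most $H\tau\le\lambda\delta$ in total variation, and hence in $\hh^2$. Theorem~\ref{thm:birge}, applied to the laws of the net points, gives
\[
\hh^2(\hat\mu,\mu)\le C'\Big(2\min_{M\in\cM}\hh^2(\PP_M^\pi,\mu)+2\lambda\delta+3\ell/n\Big).
\]
Take $C_1=6C'$. \qed

\section{Proofs from Section~\ref{sec:shared}}

\subsection{Proof of Lemma~\ref{lem:design}}\label{app:design}

\paragraph{Construction.}
Start with $\cC_1=\cM_\omega$. At step $i$, stop if $\cC_i$ is empty. Otherwise put $w=D_{\cC_i,Q}$, call $x$ \emph{open} if $w(x)>Ku(x)$, and let
\[
e(s)=\min\Big\{1,\sum_{a:\,(s,a)\text{ open}}w(s,a)\Big\}.
\]
Stop if $[e]_{\hat\mu}\le\eta$.

If we have not stopped, the $i$th test is defined as follows. Go through the sites in lexicographic order, and select each open site as long as the previously selected sites have total $w$ less than $1$. The total $W=\sum_{z\in\cZ_i}w(x_z)$ satisfies $\min\{1,\sum_he(s_h)\}\le W\le2$. Set $m_i=\E_{\hat\mu}W>\eta$. By Lemma~\ref{lem:span}(b), some $M_i\in\cC_i$ has
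\[
\E_{\hat\mu}\sum_{z\in\cZ_i}D_{M_i,Q}(x_z)\ge\frac{m_i}{32k^3}.
\]
Let $g=(M_i-Q)/(M_i+Q)$ entrywise, with $0/0=0$, and use the score $\gamma_i=(g-Qg)/2$. The sum $\sum_y(M_i-Q)^2/(M_i+Q)$ lies between $2D_{M_i,Q}$ and $4D_{M_i,Q}$. It equals $2M_i\gamma_i$ and is at least $Qg^2$. Therefore
\[
Q\gamma_i=0,\qquad Q\gamma_i^2\le D_{M_i,Q}\le w,\qquad L_i^{\hat\mu}(M_i)\ge\frac1{32k^3}.
\]
Continue with $\cC_{i+1}=\{M\in\cC_i:|L_i^{\hat\mu}(M)|\le4\theta\}$.

Let $\cC$ be the set at which we stop. If some $M^\circ\in\cC$ has $|L_i^{\hat\mu}(M^\circ)|\le\theta$ for all $i$, return $(\cC,M^\circ)$. Otherwise reject.

\paragraph{Termination.}
Suppose $J$ tests are produced, and apply Lemma~\ref{lem:dep} to the vectors $M_i-Q$. We have $L_j^{\hat\mu}(Q)=0$, and $M_i\in\cC_{j+1}$ for $i>j$. So the resulting $j$ satisfies
\[
L_j^{\hat\mu}(M_j)\le4\theta(J-1)+HA\tau/\eta\le4J\lambda^4<\frac1{32k^3},
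\]
a contradiction.

\paragraph{Guarantees.}
Consider test $i$, with its $w$ and $W$. By \eqref{eq:hel}, at any $x$ where $D_{M,Q}\le w$,
\begin{equation}\label{eq:score}
M\gamma_i^2\le6w,\qquad|M\gamma_i|\le6\sqrt{w\,D_{M,Q}}.
\end{equation}
Also by \eqref{eq:hel}, $\E_\mu W\le2m_i+8\delta\le3m_i$.

If $D_{M,Q}\le u$, then $D_{M,Q}\le w/K$ at every selected site. So $|L_i^\mu(M)|\le18/\sqrt K$ and $V_i^\mu(M)\le18$. Hence $\|\xi(M)\|_2^2\le CJ/(\theta^2K)=CJ\lambda^3\le\lambda^2$, which is (a).

If $M\in\cC_i$, then $F=\sum_{z\in\cZ_i}M\gamma_i(x_z)$ satisfies $F^2\le36W^2\le72W$ by \eqref{eq:score}. The second inequality in \eqref{eq:hel} gives
\begin{equation}\label{eq:transfer}
|L_i^\mu(M)-L_i^{\hat\mu}(M)|\le34\sqrt{\delta/m_i}\le34\lambda^8\le\theta/2\qquad(M\in\cC_i).
\end{equation}
By induction on $i$, every $M\in\cM_\omega$ with $\max_i|L_i^\mu(M)|\le2\theta$ therefore belongs to $\cC$.

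If $M\in\cM_\omega$ and $\|\xi(M)\|_2\le1$, then $\max_i|L_i^\mu(M)|\le\theta/2$. So $M\in\cC$, and by \eqref{eq:transfer} it qualifies as $M^\circ$. This is (b).

Part (c) follows from the stopping rule, because $[e]_\mu\le2\eta+4\delta\le3\eta$.

For (d), \eqref{eq:transfer} gives $|L_i^\mu(M^\circ)|\le3\theta/2$, while $|L_i^\mu(M)|\le\theta\|\xi(M)\|_2/2$. The kernel in (d) lies in $\cM_\omega$ by convexity, and these bounds show that it has $|L_i^\mu|\le2\theta$ for all $i$. So it lies in $\cC$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

Fix a task. Let $I(\omega)$ indicate that $\omega$ is not adequate for it. This indicator is not random. We will show that, for all $\omega$ and $\omega'$,
\begin{equation}\label{eq:mgf}
\E e^{\zeta Y(\omega_\star,\omega')}\le e^{13\zeta\lambda^2},\qquad
\E e^{-\zeta Y(\omega,\omega_\star)}\le e^{\zeta(5\lambda^2-I(\omega)/2)}.
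\end{equation}
In both cases the fitted class contains $M_\star$, so $\hh^2(\hat\mu,\mu)\le\delta$ with probability at least $1-e^{-\ell}$. Condition on such a $\hat\mu$. The set $\cK$ can be empty only in the first case, and then $Y=0$. So assume $\cK\neq\emptyset$, and write $X=X_2-2X_1$.

Let $\xi$ be either vector $\xi_l(M_\star)$, and let $\hat\xi$ be one of its two estimates. Each coordinate of \eqref{eq:probe} is bounded by $B=2HA/(\theta\eta_1)$. The two coordinates of test $i$ have second moment at most
\[
\frac{4HA}{\theta^2m_i}V_i^\mu(M_\star)\le B\sqrt K\,\|\xi\|_2 .
\]
This bound is the reason for including $V_i^\mu$ in $\xi$. Put $v=B\sqrt K/n$ and $\kappa=23Jv\ell$. Our parameters give $v\le2\lambda^7/(\zeta\sqrt T)$, and so $\kappa\le\lambda^2\sqrt T$.

\emph{Case 1: $\zeta\le1$ and $a,b\le T/100$.} By independence of the two groups,
\[
\E X_1^2\le\big(\E\|\hat\xi\|_2^2\big)^2\le(a+2Jv\sqrt a)^2\le aT/16 .
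\]
Likewise $\E X_2^2\le bT/16$, and this also holds when $X_2=b=1$. So $\E X^2\le T(a+b)/2$. Here $\zeta T=1$, so $\zeta Y$ is $\zeta X$ clipped to $[-1,1]$. For every real $z$, the exponential of $z$ clipped to $[-1,1]$ is at most $1+z+z^2$. Hence
\[
\E e^{\pm\zeta Y}\le\exp\big(\pm\zeta(b-2a)+\zeta(a+b)/2\big).
\]
By Lemma~\ref{lem:duel}, the two expectations in \eqref{eq:mgf} are conditionally at most $e^{12\zeta\lambda^2}$ and $e^{\zeta(4\lambda^2-I(\omega)/2)}$.

\emph{Case 2: $\zeta>1$ or $\max\{a,b\}>T/100$.} Apply Bernstein's inequality to every coordinate. Outside an event of probability $16Je^{-\ell}$, all the estimates satisfy
\[
\|\hat\xi-\xi\|_2\le\sqrt{2J}\Big(\sqrt{2v\ell\|\xi\|_2}+2v\ell\Big)\le\|\xi\|_2/20+\kappa .
\]
Then $|X_1-a|\le a/4+10\kappa^2$ and $|X_2-b|\le b/4+10\kappa^2$. In the present case, $30\kappa^2\le\lambda^2+(a+b)/8$. Therefore
\[
\tfrac58b-\tfrac{21}8a-\lambda^2\le X\le\tfrac{11}8(b-a)+\lambda^2 .
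\]
Since $T\ge1$, Lemma~\ref{lem:duel} gives $Y(\omega_\star,\omega')\le12\lambda^2$ and $Y(\omega,\omega_\star)\ge I(\omega)/2-4\lambda^2$.

It remains to account for the excluded events. By \eqref{eq:J}, $e^{-J}\le\tau^2\le\zeta\lambda^{74}$. So their total probability is at most $17Je^{-\ell}\le\zeta\lambda^2e^{-2\zeta T}$. On them, $e^{\pm\zeta Y}\le e^{\zeta T}$. They thus enlarge the bounds $e^{12\zeta\lambda^2}$ and $e^{\zeta(4\lambda^2-I(\omega)/2)}$ by a factor of at most $1+\zeta\lambda^2$. This proves \eqref{eq:mgf}.

The data of different tasks are independent, and $e^{-\zeta\lambda^2P}\le\lambda/(2|\Omega|)$. Let bars denote averages over tasks. By Markov's inequality and a union bound, with probability at least $1-\lambda$,
\[
\bar Y(\omega_\star,\omega')\le14\lambda^2\quad\text{for all }\omega',\qquad
\bar Y(\omega,\omega_\star)\ge\bar I(\omega)/2-6\lambda^2\quad\text{for all }\omega .
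\]
On this event, \eqref{eq:select} gives $\bar I(\hat\omega)\le40\lambda^2\le\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each task uses at most $21J^2n$ episodes. We have $\zeta\sqrt T=\max\{\zeta,\sqrt\zeta\}$ and $\zeta\le(HA)^{-2}+\lambda^{-3}\log|\Omega|/P$. So $21J^2n\le\lambda^{-42}\mathcal R/\eps^2$, as claimed.

Call a task \emph{good} if three things hold: $\hat\omega_j$ is adequate for it in every round, all its fits in step 3 satisfy Lemma~\ref{lem:fit}, and all its estimates in the output step are accurate to $\eps/5$. Apply Lemma~\ref{lem:select} conditionally on the earlier rounds, together with Lemma~\ref{lem:fit} and Hoeffding's inequality. The expected fraction of tasks that are not good is at most
\[
6J\lambda+3J^2e^{-\ell}+18J^2e^{-2n\eps^2/25}\le\beta .
\]
Fix a good task. The rest of the proof is deterministic.

\paragraph{Step 1: some round finds nothing new.}
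Let $\mu_j$ and $\nu_j$ be the true episode laws of $\pi_j$ and $\bar\pi_j$. Attach the round index to the objects in the definition of adequacy. For $j<i$ we have $[f]_{\nu_j}\le3J[f]_{\mu_i}$. With Lemma~\ref{lem:chain} this gives
\[
[D_{M,M_\star}]_{\nu_j}\le120J\delta\quad(M\in\cK_{\star,i}),\qquad [e_{l,i}]_{\nu_j}\le9J\eta_l\quad(l=1,2).
\]
By Corollary~\ref{cor:eluder}, applied to subsequences of rounds, each of the conditions
\[
\max_{M\in\cK_{\star,j}}[D_{M,M_\star}]_{\nu_j}\le960J^4\delta,\qquad
[e_{1,j}]_{\nu_j}\le81J^2\eta_1,\qquad [e_{2,j}]_{\nu_j}\le81J^2\eta_2
\]
fails in fewer than $J$ rounds. So all three hold in one of the $3J$ rounds. Fix that round and drop its index.

Let $\varpi$ be any of the at most $2J$ policies from steps 3 and 4 of this round, and let $\nu=\PP^\varpi_{M_\star}$. Using Lemma~\ref{lem:span}(b) for the first bound,
\begin{equation}\label{eq:quiet}
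[D_{\cK_\star,M_\star}]_\nu\le CJ^8\delta,\qquad[e_l]_\nu\le CJ^3\eta_l .
\end{equation}
By \eqref{eq:ad1} and Lemma~\ref{lem:chain}, every $M\in\cC$ therefore satisfies
\begin{equation}\label{eq:close}
\hh^2(\PP_M^\varpi,\PP^\varpi_{M_\star})\le C(KJ^8\delta+J^3\eta_1)\le\delta'.
\end{equation}

\paragraph{Step 2: exploration pins down $\cC$.}
By \eqref{eq:close}, each fit in step 3 has $\hh^2(\hat\mu_i,\PP^{\varpi_i}_{M_\star})\le2C_1\delta'$. The triangle inequality shows that no member of $\cC$ is ever removed, so $\cC\subseteq\cV_{J+1}$.

Let $\Gamma_i$ be the squared diameter attained by $\varpi_i$. It is nonincreasing in $i$. Some $M_i\in\cV_i$ has $\hh^2(\PP^{\varpi_i}_{M_i},\PP^{\varpi_i}_{M^\circ})\ge\Gamma_i/4$. For $i'<i$, both $M_i$ and $M^\circ$ lie in $\cV_{i'+1}$, so their laws under $\varpi_{i'}$ have $\hh^2\le24C_1\delta'$. Lemma~\ref{lem:chain} and Corollary~\ref{cor:eluder}(a), with $Q=M^\circ$, now give $\Gamma_i\le CJ^3\delta'$ for some $i$. Hence
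\begin{equation}\label{eq:diam}
\hh^2(\PP_M^\pi,\PP^\pi_{M^\circ})\le CJ^3\delta'\qquad\text{for all policies }\pi\text{ and all }M\in\cC\cup\{\widetilde M\}.
\end{equation}

\paragraph{Step 3: $\widetilde M$ is accurate under every policy.}
For each policy $\varpi$ listed in step 4, combine \eqref{eq:quiet}, \eqref{eq:close}, \eqref{eq:diam} and \eqref{eq:hel} to get
\[
[e_2]_{\PP^\varpi_{\widetilde M}}\le CJ^3(\eta_2+\delta')\le\lambda\eps^2 .
\]
Since step 4 terminated, $[e_2]\le9J\lambda\eps^2$ under every policy in $\widetilde M$. By \eqref{eq:diam} and \eqref{eq:hel}, $[e_2]\le CJ\lambda\eps^2$ under every policy in $M^\circ$.

Moreover, by \eqref{eq:diam} and Lemmas~\ref{lem:chain} and~\ref{lem:span}(b), every policy $\pi$ has
\[
K\,[D_{\cC,M^\circ}]_{\PP^\pi_{M^\circ}}\le CKJ^6\delta'=C(J\lambda)^6\eps^2 .
\]
Substituting both bounds into \eqref{eq:ad2} and using Lemma~\ref{lem:chain} gives $\hh^2(\PP^\pi_{M_\star},\PP^\pi_{M^\circ})\le CJ\lambda\eps^2$ for all $\pi$. Together with \eqref{eq:diam}, and for $C_0$ large, this gives $\dist(\widetilde M,M_\star)\le\eps/5$.

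\paragraph{Step 4: the output.}
The candidate $\widetilde M$ deviates from every estimate by at most $2\eps/5$, and so does the returned candidate $\widehat M$. The event chosen for this pair shows that $\dist(\widehat M,\widetilde M)\le4\eps/5$. Thus $\dist(\widehat M,M_\star)\le\eps$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Draw $\omega_\star,\sigma_1,\dots,\sigma_P$ independently and uniformly. Some task $p_0$ is then solved with probability at least $3/4$.

\paragraph{What success requires.}
For an episode that commits at stage $h$ with action $a$ in context $s$, put $f=s_{a,\omega_\star}$. Put $f=0$ if it never commits. The value of a policy in task $p$ is
\[
\frac H2+\frac{\Delta H}2\,\sigma_pg,\qquad g=\E\big[f\,(H-h)/H\big],
\]
where $g$ depends only on the policy and on $\omega_\star$. An entry with $\sigma_ps_{a,\omega_\star}=1$ appears by stage $\lfloor H/2\rfloor+1$ with probability at least $1-e^{-0.4}>0.32$. At least $H/4$ stages then remain, so the optimal policy has $\sigma_pg\ge2/25$. An $\eps H$-optimal policy must therefore have $\sigma_pg\ge1/25$. From now on $g$ refers to the policy returned for task $p_0$.

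\paragraph{Learning the sign.}
Number all episodes $t=1,\dots,NP$ in chronological order, and let $f_t$ be the value of $f$ in episode $t$. Let $y_t=\pm1$ record the absorbing state reached, or an independent fair sign if there is none. Let $\hat\sigma_t$ be the mean of the current task's sign, given $\omega_\star$ and the earlier episodes. Given $\omega_\star$, the signs remain independent a posteriori, and $y_t$ has conditional mean $\Delta f_t\hat\sigma_t$. By Bayes' rule, episode $t$ changes the posterior mean of that task's sign by
\[
\frac{y_t\Delta f_t(1-\hat\sigma_t^2)}{1+y_t\Delta f_t\hat\sigma_t}.
\]
This is a martingale increment of size at most $2\Delta|f_t|$. So the final posterior mean of $\sigma_{p_0}$ has second moment at most $4\Delta^2N$, and $\Pr(\sigma_{p_0}g>0)\le\frac12+\Delta\sqrt N$. It follows that
\begin{equation}\label{eq:first}
\Delta^2N\ge1/16 .
\end{equation}

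\paragraph{Informative commitments are rare.}
Let $\rho_t$ be the posterior on $\Omega$ after $t$ episodes. Let $\chi_t$ indicate that $\rho_i(\omega_\star)\le q^3$ for all $i<t$. We claim that for any $c_t\in[0,1]$ determined by $\omega_\star$ and the first $t-1$ episodes,
\begin{equation}\label{eq:rare}
\E[\chi_tc_tf_t^2]\le4q\,\E[\chi_tc_t]+q^2 .
\end{equation}

Condition on the first $t-1$ episodes and put $\alpha_\omega=\rho_{t-1}(\omega)\chi_t(\omega)c_t(\omega)\in[0,q^3]$. Generate the contexts of episode $t$ in advance. They and the learner's decision of where to commit are conditionally independent of $\omega_\star$. So the conditional mean of $\chi_tc_tf_t^2$ is at most the expected maximum, over at most $1/q$ pairs $(s,a)$, of $F=\sum_\omega\alpha_\omega s_{a,\omega}^2$. Each $s_{a,\omega}^2$ is Bernoulli with mean $2q$, so $\E e^{F/q^3}\le\exp(4q\sum_\omega\alpha_\omega/q^3)$. By Jensen's inequality, the expected maximum is at most $4q\sum_\omega\alpha_\omega+q^3\log(1/q)$. This proves \eqref{eq:rare}.

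In particular, $\E[\chi_tf_t^2]\le5q$. Applying this to one extra episode of the returned policy gives $\E[\chi_{NP+1}|g|]\le5q$. So the probability that $p_0$ is solved while $\chi_{NP+1}=1$ is at most $125q\le1/4$. Hence
\begin{equation}\label{eq:heavy}
\Pr(\chi_{NP+1}=0)\ge1/2 .
\end{equation}

\paragraph{The posterior concentrates slowly.}
Put $w=\Delta^2Nq$. When $\chi_t=1$, the value $\hat\sigma_t$ is the sum of its task's earlier increments, each multiplied by its own $\chi_i$. By orthogonality of these increments, $\E[\chi_t\hat\sigma_t^2]\le\min\{1,20w\}$. Consider the stopped likelihood ratio
\[
Z=\prod_{t\le NP}\big(1+\chi_ty_t\Delta f_t\hat\sigma_t\big).
\]
A random sign with mean $z$ has relative entropy at most $z^2$ with respect to a fair sign. Use \eqref{eq:rare} with $c_t=\hat\sigma_t^2$, and note that $q\le\min\{1,16w\}$ by \eqref{eq:first}. This gives
\[
\E\log Z\le\Delta^2\sum_t\E[\chi_t\hat\sigma_t^2f_t^2]\le Pw\big(4\min\{1,20w\}+q\big)\le96P\min\{w,w^2\}.
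\]

Let $Z_t(\omega)$ be the likelihood ratio of the first $t$ episodes under $\omega$, with the signs averaged out, relative to the model with $\Delta=0$. Let $\bar Z_t$ be its average over $\Omega$, so that $Z_t(\omega)=|\Omega|\bar Z_t\rho_t(\omega)$. The process $1/\bar Z_t$ is a martingale with mean one. So $\min_t\bar Z_t\ge1/4$ with probability at least $3/4$. Combining this with \eqref{eq:heavy}, with probability at least $1/4$ we have
\[
Z\ge q^3|\Omega|/4\ge|\Omega|^{1/2}.
\]
The negative part of $\log Z$ has mean at most $\E[1/Z]=1$. Therefore
\[
96P\min\{w,w^2\}\ge\tfrac18\log|\Omega|-1\ge\tfrac1{16}\log|\Omega| .
\]
So $w$ is at least a constant times both $\log|\Omega|/P$ and its square root. Since $N\ge wHA/(2\Delta^2)$, this gives the last two terms of $\mathcal R$. Inequality \eqref{eq:first} gives the first. \qed

\section{Supporting Technical Result}

Apart from textbook concentration and martingale inequalities, we use only the following result without proof. It is the finite-model case of the theory of robust estimation by tests.

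\begin{theorem}[\cite{baraud,birge}]\label{thm:birge}
There is an absolute constant $C'\ge1$ such that the following holds for every finite family $\mathcal F$ of distributions, every $n\ge1$ and every $\ell\ge1$. There is an estimator $\hat\mu\in\mathcal F$ that, given $n$ independent samples from an arbitrary distribution $\mu$, satisfies
\[
\hh^2(\hat\mu,\mu)\le C'\Big(\min_{\nu\in\mathcal F}\hh^2(\nu,\mu)+\frac{\log|\mathcal F|+\ell}{n}\Big)
\]
with probability at least $1-e^{-\ell}$.
\end{theorem}

\end{document}
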